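# Convergence of ReLU Fourier Neural Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fourier neural operators (FNOs) are defined on functions but evaluated on meshes. The known sharp bounds on the resulting error require a smooth activation, and so exclude the ReLU. We determine this error for ReLU networks. On a grid with $N^d$ points and for inputs in $H^s$, $s>d/2$, it is of order $N^{-\min(s,2)}$. The rate is sharp, and for normalized weights the constant depends on neither depth nor width. We then show that the grid is suboptimal when $d\ge 2$. A random lattice with $n$ points, on which filters are still applied by the FFT, achieves the rate $n^{-1/2-3/(2d)}$, and no input-independent mesh does better. Lastly, we construct a single mesh that approaches this rate for all sufficiently smooth inputs and all bounded weights at once.

## 1. Introduction

Operator learning (Kovachki et al., 2023) uses neural networks to approximate maps between function spaces, such as the solution maps of partial differential equations. One of its most widely used models is the Fourier neural operator (Li et al., 2021), which alternates spectral filters with pointwise activations. Its parameters do not refer to a mesh, so one trained model can be run at many resolutions. This is useful only if the discrete network is close to the continuum network.

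The activation is the obstacle, since it creates high frequencies that alias onto the modes seen by the next filter (Fanaskov and Oseledets, 2022; Bartolucci et al., 2023). Kovachki et al. (2021) studied approximation by discretized FNOs with smooth activations, and Subedi and Tewari (2024) treated a single linear layer. The closest work to ours is Lanthaler et al. (2024). They prove that the error on a grid with $N^d$ points is $\mathcal O(N^{-s})$ for inputs in $H^s$, $s>d/2$, provided that the activation has $s$ bounded derivatives.

Their theorem leaves out the ReLU, which is the activation of the original FNO. Their proof tracks the $H^s$ norms of the hidden layers, and the ReLU preserves $H^s$ only for $s<3/2$ (Bourdaud and Meyer, 1991). This route therefore cannot pass the exponent $3/2$, and it gives nothing when $d\geq3$. To our knowledge, the true rate has remained open.

We settle this problem with an idea from the analysis of manifold filter-combine networks by Johnson et al. (2024). They observe that every step except filtering commutes with sampling and is nonexpansive under a row-sum normalization of the weights. The network error is then a sum of single-filter errors, and it grows linearly with depth. We apply this reasoning a second time, to the *regularity* of the hidden layers. The ReLU is nonexpansive for the total variation of the first derivative along each line, and this quantity controls the aliasing error to second order. Combining the two recursions also removes the linear factor in the depth.

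With $n\asymp N^d$ nodes, our results are as follows.

| Mesh | Inputs | Error | Optimality |
|---|---|---|---|
| Uniform grid | $H^s$, $s>d/2$ | $N^{-\min(s,2)}$ | sharp |
| Random lattice, $d\ge2$ | continuous, in $H^2$ | $N^{-(d+3)/2}$ | best over all input-independent meshes |
| One fixed point cloud | the whole $C^s$ ball | $N^{-\min(s,\frac{d+3}2-\frac{d+1}{2s})}$, up to logarithms | best exponent for $s\le\frac{d+1}2$ and as $s\to\infty$ |

## 2. Background

### 2.1 Fourier Analysis and Quadrature

Let $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, $\phi_k(x)=e^{2\pi\mathrm i k\cdot x}$ and $\widehat g(k)=\int g\,\phi_{-k}$. We write $\langle k\rangle=(1+|k|^2)^{1/2}$ and $\|g\|_{H^s}^2=\sum_k\langle k\rangle^{2s}|\widehat g(k)|^2$. A trigonometric polynomial has *degree at most $K$* if its frequencies satisfy $|k|_\infty\le K$. For a vector-valued function, every norm or seminorm means the maximum over channels.

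A *rule* is a functional $Qg=\sum_{i=1}^n\omega_ig(x_i)$ with real weights $\omega_i$. It may be random. Its *aliasing errors* are
$$\varepsilon_k(g)=Q(g\phi_{-k})-\widehat g(k).$$
A *lattice rule* puts weight $1/n$ on each point of a coset of an $n$-element subgroup of $\mathbb T^d$. The basic example is the grid $\Gamma_N=N^{-1}\mathbb Z^d/\mathbb Z^d$.

### 2.2 Related Tools

Several of our ingredients are classical.

- Lemma 6 is a form of Kato's inequality (Kato, 1972). Savaré (1996) showed that taking the positive part preserves functions of bounded Hessian.
- Averaging over random lattices is due to Bakhvalov (1961); see also Kritzer et al. (2019).
- The local rule in Theorem 4 follows Haber (1969). Writing a ReLU network as a difference of maxima is standard (Zhang et al., 2018).
- Theorem 5(a) uses the Fourier method of discrepancy theory (Beck, 1987; Montgomery, 1994).
- The exponent $\frac12+\frac3{2d}$ is known from the approximation of zonoids (Bourgain et al., 1989; Matoušek, 1996), which concerns a single ReLU of a linear function.

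Our contribution is to obtain these rates for deep networks acting on infinite-dimensional classes of inputs.

## 3. Methods

### 3.1 Fourier Neural Operators with Convex Activations

Given a continuous input $a=v^{(0)}$, an FNO of depth $L$ computes
$$v^{(\ell+1)}_p=\sigma^{(\ell)}_p\Big(b_p^{(\ell)}+\sum_q\big[W^{(\ell)}_{pq}v_q^{(\ell)}+\kappa^{(\ell)}_{pq}*v_q^{(\ell)}\big]\Big),\qquad 0\le\ell<L.\tag{1}$$
Here $p$ and $q$ index channels, $b_p^{(\ell)}$ and $W^{(\ell)}_{pq}$ are real numbers, and $\kappa^{(\ell)}_{pq}$ is a real trigonometric polynomial of degree at most $K$. Each activation is **convex, nondecreasing and 1-Lipschitz**. We fix $A>0$ such that
$$\sum_q\big(|W^{(\ell)}_{pq}|+\|\kappa^{(\ell)}_{pq}\|_{L^2}\big)\le A\quad\text{for all }\ell,p,$$
and we call the weights *normalized* if $A=1$.

**Example 1 (Standard FNOs).** The ReLU, leaky ReLU, softplus and identity are all allowed. Pointwise lifting and projection networks are layers with $\kappa=0$.

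**Example 2 (Averaging a ReLU).** The map $\Psi(a)=\int\max(a,0)$ is an FNO with $L=2$, $K=0$ and $A=1$. For $a=\sin 2\pi x_1$ and even $N$, the grid returns
$$N^{-1}\cot(\pi/N)=\frac1\pi-\frac{\pi}{3N^2}+\mathcal O(N^{-4}),$$
while $\Psi(a)=1/\pi$. Thus even an analytic input can have an error of order $N^{-2}$.

To implement (1) with a rule $Q$, we replace each $\kappa*v$ by
$$\sum_i\omega_i\kappa(\cdot-x_i)v(x_i)=\sum_{|k|_\infty\le K}\widehat\kappa(k)\,Q(v\phi_{-k})\,\phi_k.$$
We call the resulting features $\bar v^{(\ell)}$, with $\bar v^{(0)}=a$. Their values at the nodes use only the values of $a$ at the nodes. On $\Gamma_N$ with $N>2K$, they are the values computed by the usual FFT implementation. The *discretization error* is
$$\operatorname{Err}(Q,a)=\max_p\Big(\mathbb E\,\big\|\bar v_p^{(L)}-v_p^{(L)}\big\|_{L^\infty}^2\Big)^{1/2},$$
where the expectation is over $Q$ if the rule is random.

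### 3.2 From Filters to Networks

We call a seminorm $S:C(\mathbb T^d)\to[0,\infty]$ *admissible* if

1. $S(1)=0$;
2. $S(\sigma\circ g)\le S(g)$ for every activation $\sigma$ as above;
3. $S(\kappa*g)\le\|\kappa\|_{L^1}S(g)$ for every real trigonometric polynomial $\kappa$.

Let $\rho_K$ be the maximum of $\inf_{c\in\mathbb R}\|\kappa-c\|_{L^1}$ over real trigonometric polynomials of degree at most $K$ with $\|\kappa\|_{L^2}=1$. We show in Appendix B that $\rho_K<1$. Set
$$\Lambda=(2K+1)^{d/2}\min\{L,\ (1-\rho_K)^{-1}\}.$$
This constant is bounded in terms of $K$ and $d$ alone. Our first result reduces the analysis of a network to that of one filter.

**Theorem 1.** *Let $Q$ have nonnegative weights and integrate trigonometric polynomials of degree at most $2K$ exactly. Suppose that $S$ is admissible and that $(\mathbb E|\varepsilon_k(g)|^2)^{1/2}\le S(g)$ for all continuous $g$ and all $|k|_\infty\le K$. Then*
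$$\operatorname{Err}(Q,a)\le\Lambda A^L\,S(a).$$

### 3.3 Implementation on Grids, Lattices and Point Clouds

We begin with the mesh used in practice.

**Theorem 2.** *Let $s>d/2$, $a\in H^s$ and $N>2K$. The rule on the grid $\Gamma_N$ satisfies*
$$\operatorname{Err}(Q,a)\le C_{d,s}\,\Lambda A^L\,N^{-\min(s,2)}\|a\|_{H^s}.$$

The grid performs badly when kinks line up with its axes. A random lattice avoids this. Let $n$ be prime, and let $M$ be the largest integer with $(2M+1)^d\le n/2$. Draw $z$ uniformly from
$$\mathcal Z=\{z\in(\mathbb Z/n\mathbb Z)^d:\ \xi\cdot z\not\equiv0\text{ for all }\xi\in\mathbb Z^d\text{ with }0<|\xi|_\infty\le M\}.$$
Draw $y$ uniformly from $\mathbb T^d$, independently of $z$. Use the nodes $x_i=y+iz/n$, $1\le i\le n$, with weights $1/n$. Since $\phi_k(x_i)=\phi_k(y)e^{2\pi\mathrm i(k\cdot z)i/n}$, filters are applied by one-dimensional FFTs of length $n$. The same nodes are used in every layer.

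**Theorem 3.** *Let $d\ge2$ and $M\ge\max(2K,1)$. For every continuous $a\in H^2$, the random lattice rule satisfies*
$$\operatorname{Err}(Q,a)\le C_d\,\Lambda A^L\,n^{-\frac12-\frac3{2d}}\|a\|_{H^2}.$$

Theorem 3 fixes the network and the input before the mesh is drawn. Weights trained on a mesh depend on that mesh, so we also give a bound that is uniform in both.

**Theorem 4.** *Fix an integer $s\geq1$, the depth, the width, $K$ and $A$. Let*
$$\beta=\min\Big\{s,\ \frac{d+3}2-\frac{d+1}{2s}\Big\}.$$
*For each $N=2^J\ge2$ there is a deterministic rule with at most $(s^d+1)N^d$ nodes such that*
$$\operatorname{Err}(Q,a)\le C\,N^{-\beta}(\log N)^{3/2}.$$
*This holds simultaneously for all $a$ with $\|a\|_{C^s}\le1$ and all such networks with ReLU or identity activations and biases bounded by $A$. The constant depends only on $d$ and the fixed parameters.*

Finally, the network $\Psi$ of Example 2 provides lower bounds.

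**Theorem 5.** *There is a set $\mathcal A$ of smooth functions, bounded in every $C^s$ norm, for which the following statements about $\Psi$ hold. The constants $c>0$ depend only on $d$ and, where it appears, $s$.*

*(a) For every rule with $n$ nodes, random or not, some $a\in\mathcal A$ has $\operatorname{Err}(Q,a)\ge c\,n^{-\frac12-\frac3{2d}}$.*

*(b) For every deterministic rule with $n$ nodes and every integer $s\ge1$, some $a$ with $\|a\|_{C^s}\le1$ has $\operatorname{Err}(Q,a)\ge c\,n^{-\min(s,\frac{d+3}2)/d}$.*

*(c) For every deterministic lattice rule with $n\ge n_0(d)$ nodes, some $a\in\mathcal A$ has $\operatorname{Err}(Q,a)\ge c\,n^{-2/d}$.*

*(d) On $\Gamma_N$, for $s>d/2$ and large $N$, some $a$ with $\|a\|_{H^s}\le1$ has $\operatorname{Err}(Q,a)\ge c\,N^{-\min(s,2)}$.*

Multiplying the weights of $\Psi$ by $A$ and appending $L-2$ layers $v\mapsto Av$ multiplies its error by $A^L$. Hence, for fixed $K$, Theorems 2 and 3 are sharp in both the resolution and the depth. Part (c) shows that no fixed lattice improves on the exponent $2$ uniformly over smooth inputs, which is why Theorem 4 uses a different kind of mesh.

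**Remark.** Theorem 4 is less complete than Theorems 2 and 3. For finite $s>(d+1)/2$, its exponent does not match Theorem 5(b), and we do not determine the best fixed mesh in that range. Its rule may have negative weights, and its constant depends on the architecture. The lower bounds do not cover meshes that adapt to the input.

## References

- N. S. Bakhvalov. An estimate of the mean remainder term in quadrature formulae. *Zh. Vychisl. Mat. Mat. Fiz.*, 1961.
- F. Bartolucci et al. Representation equivalent neural operators: a framework for alias-free operator learning. arXiv:2305.19913, 2023.
- J. Beck. Irregularities of distribution I. *Acta Math.*, 1987.
- G. Bourdaud and Y. Meyer. Fonctions qui opèrent sur les espaces de Sobolev. *J. Funct. Anal.*, 1991.
- J. Bourgain, J. Lindenstrauss and V. Milman. Approximation of zonoids by zonotopes. *Acta Math.*, 1989.
- V. Fanaskov and I. Oseledets. Spectral neural operators. arXiv:2205.10573, 2022.
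- S. Haber. Stochastic quadrature formulas. *Math. Comp.*, 1969.
- D. R. Johnson, J. Chew, S. Viswanath, E. De Brouwer, D. Needell, S. Krishnaswamy and M. Perlmutter. Convergence of manifold filter-combine networks. arXiv:2410.14639, 2024.
- T. Kato. Schrödinger operators with singular potentials. *Israel J. Math.*, 1972.
- N. Kovachki, S. Lanthaler and S. Mishra. On universal approximation and error bounds for Fourier neural operators. *JMLR*, 2021.
- N. Kovachki et al. Neural operator: learning maps between function spaces with applications to PDEs. *JMLR*, 2023.
- P. Kritzer, F. Y. Kuo, D. Nuyens and M. Ullrich. Lattice rules with random $n$ achieve nearly the optimal $\mathcal O(n^{-\alpha-1/2})$ error independently of the dimension. *J. Approx. Theory*, 2019.
- S. Lanthaler, A. M. Stuart and M. Trautner. Discretization error of Fourier neural operators. arXiv:2405.02221, 2024.
- Z. Li et al. Fourier neural operator for parametric partial differential equations. *ICLR*, 2021.
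- J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Math.*, 1996.
- H. L. Montgomery. *Ten Lectures on the Interface between Analytic Number Theory and Harmonic Analysis*. AMS, 1994.
- G. Savaré. On the regularity of the positive part of functions. *Nonlinear Anal.*, 1996.
- E. M. Stein and G. Weiss. *Introduction to Fourier Analysis on Euclidean Spaces*. Princeton, 1971.
- U. Subedi and A. Tewari. Controlling statistical, discretization, and truncation errors in learning Fourier linear operators. arXiv:2408.09004, 2024.
- R. Wongkew. Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.*, 1993.
- L. Zhang, G. Naitzat and L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.

## Appendix A. Auxiliary Results

For a continuous function $g$ on the circle, let $\Delta_hg(t)=g(t+h)-2g(t)+g(t-h)$ and
$$V(g)=\sup_{0<h\le1/2}h^{-2}\|\Delta_hg\|_{L^1}.$$
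This is a seminorm that vanishes on constants. It is lower semicontinuous under uniform convergence.

**Lemma 6.** *(i) If $g\in C^2$, then $V(g)\le\|g''\|_{L^1}$.*

*(ii) For $m\ne0$, we have $|\widehat g(m)|\le V(g)/(4\pi^2m^2)$.*

*(iii) If $\sigma$ is convex, nondecreasing and 1-Lipschitz, then $V(\sigma\circ g)\le V(g)$.*

**Proof.** Part (i) follows from $\Delta_hg(t)=\int(h-|u|)_+\,g''(t+u)\,du$. For (ii), note that $(2-2\cos2\pi mh)|\widehat g(m)|\le\|\Delta_hg\|_{L^1}$, divide by $h^2$, and let $h\to0$.

For (iii), write $y_-=\max(-y,0)$. Convexity, followed by the other two properties of $\sigma$, gives
$$\Delta_h(\sigma\circ g)(t)\ge2\Big[\sigma\big(g(t)+\tfrac12\Delta_hg(t)\big)-\sigma(g(t))\Big]\ge-(\Delta_hg(t))_-.$$
Second differences have mean zero on the circle. Therefore
$$\|\Delta_h(\sigma\circ g)\|_{L^1}=2\int(\Delta_h(\sigma\circ g))_-\le2\int(\Delta_hg)_-=\|\Delta_hg\|_{L^1}.\qquad\blacksquare$$

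For $g\in C(\mathbb T^d)$, let $V_jg(x)=V\big(t\mapsto g(x+t\mathbf e_j)\big)$, where $\mathbf e_j$ is the $j$-th coordinate vector. This function of $x$ is lower semicontinuous, and it is constant along $\mathbf e_j$. Define
$$[g]_N=\max_j\sup_{y\in\mathbb T^d}N^{-d}\sum_{x\in y+\Gamma_N}V_jg(x),\qquad [g]=\max_j\|V_jg\|_{L^2}.$$

**Lemma 7.** *The seminorms $[\cdot]_N$ and $[\cdot]$ are admissible.*

**Proof.** Property 1 is clear, and property 2 is Lemma 6(iii) applied on each line. By Fubini's theorem, $V_j(\kappa*g)(x)\le\int|\kappa(y)|\,V_jg(x-y)\,dy$. Property 3 follows from Minkowski's inequality and translation invariance. $\blacksquare$

The next lemma is the layerwise comparison of Johnson et al. (2024), adapted to our setting. Let $\|\kappa\|_Q=\sup_x\sum_i|\omega_i||\kappa(x-x_i)|$ and $e_p^{(\ell)}=\|\bar v_p^{(\ell)}-v_p^{(\ell)}\|_{L^\infty}$.

**Lemma 8.** *For every realization of $Q$,*
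$$e_p^{(\ell+1)}\le\sum_q\Big[\big(|W^{(\ell)}_{pq}|+\|\kappa^{(\ell)}_{pq}\|_Q\big)e_q^{(\ell)}+\sum_{|k|_\infty\le K}|\widehat\kappa^{(\ell)}_{pq}(k)|\,|\varepsilon_k(v_q^{(\ell)})|\Big].$$

**Proof.** For each filter,
$$\sum_i\omega_i\kappa(\cdot-x_i)\bar v(x_i)-\kappa*v=\sum_i\omega_i\kappa(\cdot-x_i)(\bar v-v)(x_i)+\sum_k\widehat\kappa(k)\varepsilon_k(v)\phi_k.$$
Add the pointwise terms, sum over $q$, and use that the activation is 1-Lipschitz. $\blacksquare$

Only the continuum features appear inside $\varepsilon_k$. They do not depend on $Q$, so reusing random nodes across layers causes no difficulty.

For Theorem 4 we need the following special case of a published result.

**Theorem 9 (Wongkew, 1993).** *Let $Z\subset\mathbb R^d$ be the zero set of a nonzero polynomial of degree less than $s$. Let $B$ be a ball of radius $R$, and let $0<r\le R$. Then the $r$-neighborhood of $Z\cap B$ has volume at most $C_{d,s}\,rR^{d-1}$.*

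## Appendix B. The Proof of Theorem 1

We first check that $\rho_K<1$. The maximum is attained, since a continuous function is maximized over a finite-dimensional sphere. On this sphere,
$$\inf_c\|\kappa-c\|_{L^1}\le\|\kappa\|_{L^1}\le\|\kappa\|_{L^2}=1.$$
Equality throughout would force $|\kappa|\equiv1$. Then $\kappa$ is constant by continuity, and the infimum is $0$. Hence $\rho:=\rho_K<1$.

Since $c*g$ is constant, properties 1 and 3 give
$$S(\kappa*g)=S\big((\kappa-c)*g\big)\le\|\kappa-c\|_{L^1}S(g)$$
for every $c$. Thus $S(\kappa*g)\le\rho\|\kappa\|_{L^2}S(g)$.

We may assume that $S(a)<\infty$. Fix a layer and write
$$w_{pq}=|W^{(\ell)}_{pq}|,\qquad r_{pq}=\|\kappa^{(\ell)}_{pq}\|_{L^2},\qquad S^{(\ell)}_p=S(v_p^{(\ell)}).$$
Admissibility gives
$$S_p^{(\ell+1)}\le\sum_q(w_{pq}+\rho\,r_{pq})\,S_q^{(\ell)}.\tag{2}$$

The rule integrates $1$ and $\kappa(x-\cdot)^2$ exactly, so $\|\kappa\|_Q\le\|\kappa\|_{L^2}$ by the Cauchy–Schwarz inequality. Also $\sum_k|\widehat\kappa(k)|\le D\|\kappa\|_{L^2}$ with $D=(2K+1)^{d/2}$. Let $E_p^{(\ell)}=(\mathbb E\,(e_p^{(\ell)})^2)^{1/2}$. Lemma 8 and Minkowski's inequality yield
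$$E_p^{(\ell+1)}\le\sum_q\Big[(w_{pq}+r_{pq})E_q^{(\ell)}+D\,r_{pq}\,S_q^{(\ell)}\Big].\tag{3}$$

Now set
$$\Phi_p^{(\ell)}=E_p^{(\ell)}+\frac D{1-\rho}S_p^{(\ell)}.$$
Since $D+\frac{D\rho}{1-\rho}=\frac D{1-\rho}$, combining (2) and (3) gives
$$\Phi_p^{(\ell+1)}\le\sum_q(w_{pq}+r_{pq})\,\Phi_q^{(\ell)}\le A\max_q\Phi_q^{(\ell)}.$$
As $E^{(0)}_p=0$, we obtain $\operatorname{Err}(Q,a)\le\frac D{1-\rho}A^LS(a)$.

Alternatively, (2) gives $S_q^{(\ell)}\le A^\ell S(a)$. Then (3) gives $\max_pE_p^{(\ell+1)}\le A\max_qE_q^{(\ell)}+DA^{\ell+1}S(a)$, and hence $\operatorname{Err}(Q,a)\le DLA^LS(a)$. The smaller of the two bounds is the one claimed. $\blacksquare$

## Appendix C. The Proof of Theorem 2

**Lemma 10.** *On $\Gamma_N$, we have $|\varepsilon_k(g)|\le\frac d{3N^2}[g]_N$ whenever $|k|_\infty\le N/2$.*

**Proof.** First let $d=1$ and $V(g)<\infty$. By Lemma 6(ii), the Fourier series of $g$ converges absolutely, so $\varepsilon_k(g)=\sum_{m\ne0}\widehat g(k+Nm)$. Since $|k+Nm|\ge N|m|/2$,
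$$|\varepsilon_k(g)|\le\frac{V(g)}{\pi^2N^2}\sum_{m\ne0}m^{-2}=\frac{V(g)}{3N^2}.$$

In general, let $Q_j$ average over the grid in the first $j$ coordinates and integrate in the others. Then
$$\varepsilon_k(g)=\sum_{j=1}^d(Q_j-Q_{j-1})(g\phi_{-k}).$$
Applying the one-dimensional bound on each line parallel to $\mathbf e_j$ bounds the $j$-th term by $Q_j(V_jg)/(3N^2)$. The measure defining $Q_j$ is an average of uniform measures on translates of $\Gamma_N$. Therefore $Q_j(V_jg)\le[g]_N$. $\blacksquare$

To handle rough inputs, define
$$\|g\|_*=\sup_yN^{-d}\sum_{x\in y+\Gamma_N}|g(x)|,\qquad S(g)=\inf_{u\in C(\mathbb T^d)}\Big\{2\|g-u\|_*+\frac d{3N^2}[u]_N\Big\}.$$
This $S$ is a seminorm, and it vanishes on constants. If $u$ is a competitor for $g$, then $\sigma\circ u$ is a competitor for $\sigma\circ g$, and $\kappa*u$ is one for $\kappa*g$. Moreover,
$$\|\sigma\circ g-\sigma\circ u\|_*\le\|g-u\|_*,\qquad\|\kappa*(g-u)\|_*\le\|\kappa\|_{L^1}\|g-u\|_*.$$
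Together with Lemma 7, this shows that $S$ is admissible.

Since $\|\cdot\|_{L^1}\le\|\cdot\|_*$, we have $|\varepsilon_k(g-u)|\le2\|g-u\|_*$. Lemma 10 then gives $|\varepsilon_k(g)|\le S(g)$ for $|k|_\infty\le K$. The grid is exact in degree $2K$ because $N>2K$. So Theorem 1 applies, and it remains to bound $S(a)$ for one channel $a$.

Let $u$ be the part of the Fourier series of $a$ with $|\xi|_\infty<N/2$. Apply the discrete Parseval identity on $y+\Gamma_N$, and then the Cauchy–Schwarz inequality within each residue class modulo $N$. This gives
$$\|a-u\|_*^2\le\|a\|_{H^s}^2\,\max_{k\in\mathbb Z^d}\sum_{\substack{\xi\equiv k\ (\mathrm{mod}\ N)\\|\xi|_\infty\ge N/2}}\langle\xi\rangle^{-2s}\le C_{d,s}N^{-2s}\|a\|_{H^s}^2,$$
where the last step uses $2s>d$.

The frequencies of $u$ are distinct modulo $N$. Hence the mean of $|\partial_j^2u|^2$ over any translate of $\Gamma_N$ equals $\|\partial_j^2u\|_{L^2}^2$. By Lemma 6(i),
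$$[u]_N\le\max_j\|\partial_j^2u\|_*\le\max_j\|\partial_j^2u\|_{L^2}\le C_{d,s}N^{\max(2-s,0)}\|a\|_{H^s}.$$
Therefore $S(a)\le C_{d,s}N^{-\min(s,2)}\|a\|_{H^s}$. $\blacksquare$

## Appendix D. The Proof of Theorem 3

For $R\ge1/2$, let $T_g(R)=\sum_{|\xi|_\infty>R}|\widehat g(\xi)|^2$. Apply Lemma 6(ii) on lines parallel to $\mathbf e_j$, and Parseval's identity in the other variables. This gives
$$T_g(R)\le\sum_{j=1}^d\ \sum_{\xi:\,|\xi_j|>R}|\widehat g(\xi)|^2\le\sum_{j=1}^d\ \sum_{|m|>R}\frac{\|V_jg\|_{L^2}^2}{16\pi^4m^4}\le C_dR^{-3}[g]^2.\tag{4}$$

Since $n$ is prime, each $\xi\notin n\mathbb Z^d$ satisfies $\xi\cdot z\equiv0$ for exactly a fraction $1/n$ of all $z$. By the choice of $M$ and a union bound, $\mathcal Z$ contains at least half of all $z$. So for $z$ uniform on $\mathcal Z$,
$$\mathbb P(\xi\cdot z\equiv0)\le2/n\qquad\text{for all }\xi\notin n\mathbb Z^d.$$
This probability is zero when $0<|\xi|_\infty\le M$. As $Q\phi_\xi=\phi_\xi(y)\mathbf 1\{\xi\cdot z\equiv0\}$ and $M\geq2K$, the rule is exact in degree $2K$.

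Fix $z$ and $|k|_\infty\le K$. Parseval's identity in $y$ gives
$$\mathbb E_y|\varepsilon_k(g)|^2=\sum_{\xi\ne0,\ \xi\cdot z\equiv0}|\widehat g(k+\xi)|^2.$$
If $|\xi|_\infty>M$, then $|k+\xi|_\infty>M/2$. If $\xi\in n\mathbb Z^d\setminus\{0\}$, then $|k+\xi|_\infty>n/2$. The maximality of $M$ gives $(5M)^d\ge(2M+3)^d>n/2$. Averaging over $z$ and using (4),
$$\mathbb E|\varepsilon_k(g)|^2\le\frac2nT_g(M/2)+T_g(n/2)\le C_d\big(n^{-1-3/d}+n^{-3}\big)[g]^2.$$
For $d\ge2$, the first term dominates. By Lemma 7, Theorem 1 applies with $S=C_d\,n^{-\frac12-\frac3{2d}}[\cdot]$.

Finally, the Fejér means $a_m$ of $a$ converge to $a$ uniformly, and $\|a_m\|_{H^2}\le\|a\|_{H^2}$. Lemma 6(i) gives $\|V_ja_m\|_{L^2}\le\|\partial_j^2a_m\|_{L^2}$. Lower semicontinuity and Fatou's lemma then give $[a]\le4\pi^2\|a\|_{H^2}$. $\blacksquare$

## Appendix E. The Proof of Theorem 4

Constants here depend only on $d$ and the fixed parameters. Let $h=1/N$.

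**Reduction to maxima.** Every hidden feature has the form
$$\max_{j\le m}u_j-\max_{j\le m}u_j',\qquad m\le C,\quad\|u_j\|_{C^s},\|u'_j\|_{C^s}\le C.$$
This holds for the input, and it is preserved by each operation in (1).

- A sum of two maxima is a maximum over pairs, and a change of sign swaps the two maxima.
- The features are uniformly bounded, so $b+\kappa*v$ is a trigonometric polynomial of bounded $C^s$ norm.
- We have $\operatorname{ReLU}(F-G)=\max(F,G)-G$.

Write $\cos(2\pi k\cdot x)=(2+\cos(2\pi k\cdot x))-2$, and likewise for the sine. A positive factor can be moved inside a maximum. Hence $v_q^{(\ell)}\phi_{-k}$ is a bounded linear combination of functions
$$f=\max_{j\le m}u_j,\qquad\|u_j\|_{C^s}\le C.\tag{5}$$
If $\sum_i|\omega_i|\le C$, then $\|\kappa\|_Q\le C$ for all our filters. By Lemma 8, it suffices to find such a rule with $|Qf-\int f|\le Ch^\beta(\log N)^{3/2}$ for all $f$ of the form (5).

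**The rule.** Divide $[0,1)^d$ into half-open cubic cells $I$ of side $h$. Let $\Pi_I$ be polynomial interpolation on a tensor grid of $s^d$ interior points of $I$, placed in the same way in every cell. Let $X_I$ be independent uniform points of the cells. Define
$$Qg=\sum_I\Big[\int_I\Pi_Ig+h^d(g-\Pi_Ig)(X_I)\Big].$$
This rule has at most $(s^d+1)N^d$ nodes, and $\sum_i|\omega_i|\le C$. Its error is $\sum_IZ_I(g)$, where
$$Z_I(g)=h^d(g-\Pi_Ig)(X_I)-\int_I(g-\Pi_Ig).$$
For fixed $g$, the $Z_I(g)$ are independent and centered. Each $Z_I$ is linear, vanishes on polynomials of degree less than $s$, and satisfies $|Z_I(g)|\le Ch^d\sup_I|g|$.

**A multiscale decomposition.** Let $P$ be a dyadic cube of side $\delta\in[h,1]$. Obtain $f_P$ from (5) by replacing each $u_j$ with its Taylor polynomial of degree $s-1$ at the center of $P$. Then $\sup_P|f-f_P|\le C\delta^s$.

On $P$, put $g_P=f_P-f_{P'}$, where $P'$ is the parent of $P$. For the unit cube, put $g_P=f_P$. Each $g_P$ is $C$-Lipschitz and bounded by $C\delta^s$. Telescoping on each cell gives
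$$Qf-\int f=\sum_IZ_I(f-f_I)+\sum_P\sum_{I\subset P}Z_I(g_P).\tag{6}$$
The first sum is at most $Ch^s$ in absolute value.

Let $\mathcal G_P$ be the set of all functions $g_P$ that arise in this way, and fix $g\in\mathcal G_P$. It is built from at most $2m$ polynomials. Suppose a cell meets the zero set of no nonzero difference of two of them. Then their order is constant on that cell, so $g$ is a polynomial there and $Z_I(g)=0$.

By Theorem 9, at most $C(\delta/h)^{d-1}$ cells of $P$ remain. On each of them, $|Z_I(g)|\le Ch^d\min(\delta^s,h)$, where the second bound holds because $Z_I$ vanishes on constants. Hoeffding's inequality shows that, with probability at least $1-2e^{-t^2/2}$,
$$\Big|\sum_{I\subset P}Z_I(g)\Big|\le Ct\,(\delta/h)^{\frac{d-1}2}h^d\min(\delta^s,h).\tag{7}$$

The elements of $\mathcal G_P$ depend in a Lipschitz way on boundedly many bounded coefficients. So $\mathcal G_P$ contains an $h^{s+1}$-net, in the supremum norm, with at most $N^C$ elements. Take $t$ to be a sufficiently large multiple of $\sqrt{\log N}$. A union bound gives a realization of the $X_I$ for which (7) holds for every $P$ and every element of its net. We fix this realization. For an arbitrary $g\in\mathcal G_P$, (7) then holds with the additional term $Ch^{s+1}\delta^d$.

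There are $\delta^{-d}$ cubes of side $\delta$, and there are $J+1$ scales. Thus (6) gives
$$\Big|Qf-\int f\Big|\le Ch^s+C\sqrt{\log N}\sum_{\delta}(h/\delta)^{\frac{d+1}2}\min(\delta^s,h).$$
If $s\le\frac{d+1}2$, each summand is at most $h^s$, since $\delta\ge h$. Otherwise let $\theta=\frac{d+1}{2s}<1$. Then $\min(\delta^s,h)\le\delta^{s\theta}h^{1-\theta}$, so each summand is at most $h^{\frac{d+3}2-\theta}$. In both cases each summand is at most $h^\beta$, and $J+1\le C\log N$. $\blacksquare$

## Appendix F. The Proof of Theorem 5

Let $\mu=\sum_i\omega_i\delta_{x_i}-dx$. The discrete implementation of $\Psi$ differs from $\Psi(a)$ by $\mu(a_+)$, where $a_+=\max(a,0)$.

Fix a smooth radial function $\chi\ge0$ that equals $1$ for $|x|\le1/4$ and vanishes for $|x|\ge1/3$. Let $\mathcal A$ consist of all translates of the periodizations of
$$\chi(x)(r^2-|x|^2),\quad\tfrac18\le r\le\tfrac14,\qquad\text{and}\qquad\chi(x)\,\theta\cdot x,\quad|\theta|=1.$$
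This set is bounded in every $C^s$ norm. For any real continuous $f$, Parseval's identity gives
$$\int_{\mathbb T^d}|\mu(f(\cdot-y))|^2\,dy=\sum_\xi|\widehat\mu(\xi)|^2|\widehat f(\xi)|^2.\tag{8}$$

**Part (a).** The positive part of the first function is $f_r=(r^2-|x|^2)_+$. By Stein and Weiss (1971, Chapter IV),
$$\widehat f_r(\xi)=r^{d+2}F(r|\xi|),\qquad F(t)=\pi^{-1}t^{-\frac d2-1}J_{\frac d2+1}(2\pi t),$$
and the Bessel functions satisfy
$$J_\nu(t)=\sqrt{\tfrac2{\pi t}}\cos\big(t-\tfrac{\nu\pi}2-\tfrac\pi4\big)+\mathcal O(t^{-3/2}).$$
Averaging the squared cosine over $r$ gives
$$\int_{1/8}^{1/4}|\widehat f_r(\xi)|^2\,dr\ge c\,\langle\xi\rangle^{-d-3}\tag{9}$$
for all large $|\xi|$. For the finitely many other $\xi$, the integral is positive, because $F$ is real analytic and $F(0)>0$. So (9) holds for all $\xi\in\mathbb Z^d$ after decreasing $c$.

Let $m=\lceil(2n)^{1/d}\rceil$ and divide the torus into $m^d$ cubes. At least half of them have no node in their interior. Place in each such cube a rescaled copy of a fixed nonnegative smooth bump, and call the sum $g$. Then
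$$|\mu(g)|=\int g\ge c,\qquad\|g\|_{C^j}\le C_jm^j\quad\text{for all }j\geq0.$$
Interpolation between integer orders gives $\|g\|_{H^{(d+3)/2}}\le Cm^{(d+3)/2}$. By the Cauchy–Schwarz inequality,
$$\sum_\xi\langle\xi\rangle^{-d-3}|\widehat\mu(\xi)|^2\ge\frac{|\mu(g)|^2}{\|g\|^2_{H^{(d+3)/2}}}\ge c\,n^{-1-3/d}.$$
Together with (8) and (9), this shows that the average of $|\mu(f_r(\cdot-y))|^2$ over $r$ and $y$ is at least $c\,n^{-1-3/d}$, for every realization of the rule. Taking expectations and applying Fubini's theorem gives a pair $(r,y)$ for which (a) holds.

**Part (b).** For a deterministic rule, take $a=g/(C_sm^s)$ with $g$ as above. Then $\|a\|_{C^s}\le1$, $a_+=a$, and $|\mu(a)|\ge c\,n^{-s/d}$. The other lower bound follows from part (a) by rescaling the input, since $\Psi$ is positively homogeneous.

**Part (c).** The frequencies $\xi$ for which $\phi_\xi$ is constant on the lattice form a subgroup of index $n$ in $\mathbb Z^d$. Each nonzero such $\xi$ has $|\widehat\mu(\xi)|=1$. By the pigeonhole principle, one of them has $0<|\xi|_\infty\le n^{1/d}$. Replacing it by a multiple, we may assume that $n^{1/d}\le|\xi|\le C_dn^{1/d}$.

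Let $\theta=\xi/|\xi|$ and $f=\chi(x)(\theta\cdot x)_+$. The function $\gamma(t)=\int_{\theta^\perp}\chi(t\theta+w)\,dw$ is smooth, compactly supported and independent of $\theta$, and $\gamma(0)>0$. Integrating by parts three times gives
$$\widehat f(\xi)=\int_0^\infty t\,\gamma(t)e^{-2\pi\mathrm i|\xi|t}\,dt=-\frac{\gamma(0)}{4\pi^2|\xi|^2}+\mathcal O(|\xi|^{-3}).$$
By (8), for large $n$ some translate of $f$ has error at least $c\,n^{-2/d}$.

**Part (d).** For $s\ge2$, apply part (c) with $n=N^d$ and rescale the input. For $s<2$, take $a=c_sN^{-s}\cos(2\pi Nx_1)$, with $c_s$ chosen so that $\|a\|_{H^s}\le1$. The grid returns $c_sN^{-s}$, whereas $\Psi(a)=c_sN^{-s}/\pi$. $\blacksquare$
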